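# Exponential Lower Bounds for Dag-Like Communication with Equality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove exponential lower bounds for dag-like communication protocols in which every node is an arbitrary Equality test. To our knowledge, no superpolynomial lower bound for this model has appeared in the literature. This answers a question of Garg, Göös, Kamath, and Sokolov and the main open problem of Folwarczný. The bound holds for the clique–coloring game, and it persists when every node may also use $n^{\Omega(1)}$ comparisons of real numbers. As a consequence, the bit pigeonhole principle and random CNFs of logarithmic width require exponentially long refutations in dag-like resolution over cutting planes, with arbitrary coefficients and $n^{\Omega(1)}$ inequalities per line.

The obstacle to earlier methods is that the error set of such a protocol is an OR of many Equality tests on a large alphabet. We avoid this set by maintaining a distribution that stays spread over the blocks of all the tests at once. Randomly lowered thresholds ensure that only a few tests need attention at any time.

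## 1 Introduction

A *dag-like protocol* for a two-party search problem is a directed acyclic graph of out-degree at most two whose nodes are labeled by sets of input pairs. The root is labeled by all pairs. The set of an internal node is covered by the sets of its children, and the set of a leaf has a common solution. The *size* of the protocol is its number of nodes.

When the sets are rectangles, these protocols characterize monotone circuit size [Raz95, Sok17]. When they are *triangles* $\{(x,y):a(x)<b(y)\}$, they characterize monotone real circuits and simulate cutting planes [HP18, Sok17]. Exponential lower bounds for both models are classical [Raz85, AB87, Pud97, HC99].

The next natural case is *Equality*. In an *Equality dag*, the set of a node $v$ is

$$\{(x,y): f_v(x)=g_v(y)\}$$

for arbitrary functions $f_v$ and $g_v$. A conjunction of Equality tests is again an Equality test, so a single node can record arbitrarily many agreements between the players.

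Garg, Göös, Kamath, and Sokolov [GGKS20] asked for lower bounds for such protocols and for protocols built from intersections of two or more triangles. Folwarczný [Fol22] showed that Equality dags are polynomially equivalent to dags of intersections of any constant number, at least two, of triangles. He named a superpolynomial lower bound as the main problem about them. Our question is therefore: *which search problems are hard for Equality dags?*

We give a general criterion. Suppose that each input specifies a set of candidate solutions, and the players must find a candidate they share. Roughly, a distribution of inputs is *$R$-spread* if any $t\le R$ independent candidates occur together with probability at most $R^{-t}$. Section 2 gives the definition.

**Theorem 1.** *Let $R$ be sufficiently large. If each player's inputs support an $R$-spread distribution, then every Equality dag for the problem has size greater than*

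$$2^{\lfloor R^{1/100}\rfloor}.$$

**Remark 2.** The bound does not depend on the input length, the number of candidates, or the alphabets of the tests. We have not optimized the exponent $1/100$.

For fixed $y$, a node $v$ selects one block of the partition of Alice's inputs induced by $f_v$. The main lemma says that a protocol cannot force the computation into a very small block, even when it runs for a long time.

**Lemma 3** (Staying in large blocks (informal))**.** *Fix $k$ partitions of Alice's inputs. Suppose that each $y$ selects at most $k$ blocks at each time step, and that every selected block either yields a solution or is covered by two blocks selected at the next step. If both input distributions are $\mathrm{polylog}(k)$-spread, then for some $y$, a block selected after $k$ steps has measure at least $2^{-\mathrm{polylog}(k)}$.*

Lemma 11 is the formal version.

### 1.1 Applications

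Our applications allow stronger nodes. In an *$s$-comparison dag*, the set of a node is

$$\Big\{(x,y): f(x)=g(y)\ \text{ and }\ \varphi\big(\operatorname{sgn}(a_1(x)-b_1(y)),\dots,\operatorname{sgn}(a_s(x)-b_s(y))\big)=1\Big\},$$

where the $a_i,b_i$ are real-valued and $\varphi$ is any predicate. This includes intersections of $s$ triangles and arbitrary predicates of $s$ Equality tests.

**Communication complexity.** In the *clique–coloring game* on $n$ vertices, let $q=\lfloor\sqrt n\rfloor-1$. Alice holds a $q$-coloring, Bob holds a clique on $q+1$ vertices, and they must find a monochromatic edge of the clique.

**Corollary 4.** *For $0\le s\le n^{1/201}$, every $s$-comparison dag for the clique–coloring game has size $2^{\Omega(n^{1/200})}$.*

The same bound follows for the monotone Karchmer–Wigderson game of any function that separates these cliques from the $q$-colorable graphs. Such a function exists in P [Tar88]. Some polynomial restriction on $s$ is necessary; see Section 3.

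**Proof complexity.** An *$s$-line* in Boolean variables $z_1,z_2,\dots$ is a disjunction of

- at most $s$ linear inequalities or equations with arbitrary real coefficients, and
- any number of disequations $\sum_i z_i\alpha_i\ne\alpha_0$, each over an abelian group of its own.

An *$s$-refutation* of a CNF is a sequence of $s$-lines ending in the empty disjunction. Each line must be a clause of the CNF or follow, on Boolean assignments, from at most two earlier lines. There is no restriction on depth or on the reuse of lines.

This system contains the width-$s$ fragments of resolution over cutting planes, $\mathrm{R(CP)}$ [Kra98], and of resolution over linear equations [RT08]. It also contains all of resolution over parities, $\mathrm{Res}(\oplus)$ [IS20].

The *bit pigeonhole principle* $\mathrm{BPHP}^m_h$, for $m>h$, asserts that $m$ strings of $\log h$ bits are distinct. It has one clause for each pair of strings and each possible common value.

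**Corollary 5.** *Let $h$ be a power of four, $h<m\le h^{O(1)}$, and $s\le h^{1/201}$. Every $s$-refutation of $\mathrm{BPHP}^m_h$ has $2^{\Omega(h^{1/200})}$ lines. For $s=0$, this holds for every $m>h$.*

Krajíček's lower bound for narrow $\mathrm{R(CP)}$ requires small coefficients [Kra98]. For cutting planes, which has one inequality per line, the bit pigeonhole principle was treated by Hrubeš and Pudlák [HP17].

The $\mathrm{Res}(\oplus)$ lower bound for the bit pigeonhole principle is not new. Braun [Bra26] recently proved an exponential bound, and Pang [Pan26] proved a degree–size relation for resolution over polynomials. Those results concern equations over one prime field. Corollary 5 allows different groups to be mixed with each other and with real inequalities.

**Random formulas.** Random CNFs of logarithmic width are hard for cutting planes [HP17, FPPR22]. They remain hard in the stronger system.

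**Corollary 6.** *Fix $C\ge10$, and let $w=\lceil C\log n\rceil$ and $n2^w\le m\le n^22^w$. With probability $1-o(1)$, a random $w$-CNF with $n$ variables and $m$ clauses is unsatisfiable, and each of its $s$-refutations with $s\le n^{1/401}$ has $2^{\Omega(n^{1/400})}$ lines.*

Our method does not cover $\mathrm{R(CP)}$ of unbounded width. It also does not give a general lifting theorem of the kind proved in [GGKS20] for triangles.

**Question 7.** Does resolution width $w$ lift, under the index gadget, to Equality-dag size $2^{w^{\Omega(1)}}$?

### 1.2 Technical motivations

Lower bounds for rectangles and triangles discard the small pieces of all nodes by deleting a few rows and columns [HC99, Juk99, GGKS20]. An Equality node may consist entirely of small blocks that together meet every row and column. For a dag with $k$ nodes, the set to be discarded is then an instance of $\mathsf{OR}_k\circ\mathsf{EQ}$ on a large alphabet.

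This set is sparse, but a rectangle avoiding it may have measure at most $4^{-k}$. Nor can it be separated from its complement in low dimension: Hart and Hosseini [HH26] proved that its sign-rank is at least $2^k$ for large alphabets. Their theorem was the starting point of this work. It suggests that one should never handle all $k$ tests together. Our proof conditions on only $\mathrm{polylog}(k)$ of them at a time.

**Idea of proof of Lemma 3.** We give every block a threshold, which limits how much its probability may grow. By induction on $j$, we advance $2^j$ steps while nearly respecting all thresholds, provided that each point lies in few blocks with low thresholds.

To double the number of steps, we run the first half and then condition on membership in the blocks that have reached their thresholds. The second half runs separately in each resulting cell, so the probabilities of those blocks stop growing. The excess over the thresholds therefore increases by only $O(\log k)$ per doubling.

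Conditioning is affordable only if few blocks through a point are near their thresholds. To ensure this, we lower a small random sample of the thresholds before the first half. A point at which many blocks come close to their original thresholds would violate a lowered one. A pruning procedure replaces the outcome of the first half by a set from a family fixed in advance, which makes this sampling argument valid.

The exponentially distributed thresholds are inspired by low-diameter decompositions [LS93, MPX13]. Using a random sample of constraints to control the rest is in the spirit of Clarkson [Cla95]. Spread distributions are a standard source of monotone lower bounds; see [Juk99, CKR22].

**Organization.** Section 2 defines spread distributions. Section 3 gives the simulations between the models. Section 4 proves the main lemma and derives the lower bounds.

## 2 Preliminaries

Logarithms are to base two. For a distribution $\mu$ and a set $S$ of positive measure, $\mu_S$ denotes $\mu$ conditioned on $S$.

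**Search problems.** Let $X$, $Y$, and $\mathcal O$ be finite sets. Every input in $X$ or $Y$ has an associated subset of $\mathcal O$, its *candidates*. We write $e\in x$ when $e$ is a candidate of $x$, and $B\subseteq x$ when every element of $B$ is. A solution for $(x,y)$ is an $e$ with $e\in x$ and $e\in y$. Restricting the inputs preserves a protocol, so we assume that our distributions have full support.

**Spread distributions.** A *closure* for $X$ is a monotone map $\mathrm{cl}$ on subsets of $\mathcal O$ such that

$$B\subseteq \mathrm{cl}(B),\qquad |\mathrm{cl}(B)|\le |B|^2,\qquad B\subseteq x\ \Longrightarrow\ \mathrm{cl}(B)\subseteq x\quad(x\in X).$$

A sequence $e_1,\dots,e_t$ is *free* if $e_i\notin\mathrm{cl}(\{e_1,\dots,e_{i-1}\})$ for every $i$. A distribution $\mu$ on $X$ is *$R$-spread* if, for some closure, every free sequence of length $t\le R$ satisfies

$$\Pr_{x\sim\mu}[e_1,\dots,e_t\in x]\le R^{-t}.$$

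The same definition applies to $Y$, with its own closure. An $R$-spread distribution is also $R'$-spread for $1\le R'\le R$.

**Colorings and cliques.** Let $\mathcal O$ be the set of pairs of vertices, and let $\mathrm{cl}(B)$ consist of the pairs joined by a path in $B$. Then $|\mathrm{cl}(B)|\le\binom{|B|+1}{2}\le|B|^2$, and the free sequences are the forests.

A forest with $t$ edges has all its edges monochromatic under a uniform $q$-coloring with probability $q^{-t}$. Hence the monochromatic pairs of a uniform coloring are $q$-spread. Such a forest has more than $t$ vertices, so the edges of a uniform $(q+1)$-clique on $n\ge q(q+1)$ vertices are also $q$-spread.

**Frequent candidates.** A candidate $e$ is *$\alpha$-frequent* in $S\subseteq X$ if $\Pr_{x\sim\mu_S}[e\in x]>\alpha$. A distribution $Q$ on $X$ is *$\alpha$-safe for $y$* if $\Pr_{x\sim Q}[e\in x]\le\alpha$ for every $e\in y$. A set $S$ is $\alpha$-safe if $\mu_S$ is.

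## 3 Upper Bounds and Simulations

With enough comparisons per node, every total problem is easy [Fol22, Fact 6]. Order the candidates, and let the $i$th node assert that none of the first $i$ is a solution. Its children are the next node and a leaf for the next candidate. This is an $|\mathcal O|$-comparison dag of size $O(|\mathcal O|)$.

For fewer comparisons, Equality suffices at a moderate cost. The following is a variant of [Fol22, Theorem 2].

**Lemma 8.** *Let $d=\lceil\log(|X|+|Y|)\rceil$. An $s$-comparison dag of size $k$ yields an Equality dag of size at most $4k(2d+1)^{3s}$.*

*Proof.* Replace the values in each comparison by their ranks, which have $d$ bits. Scan the bits from the most significant one, branching on whether the players' bits agree. At the first disagreement, branch on Alice's bit. This tree has $2d+1$ leaves and determines the comparison. Every branch condition is an Equality test, since two bits differ exactly when one equals the complement of the other. Hence the set reaching any vertex of the tree is an Equality set.

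For a node $v$, compose these trees for its $s$ comparisons. For every leaf $\lambda$ accepted by its predicate, create a node $(v,\lambda)$. Its set consists of the pairs that reach $\lambda$ and satisfy $f_v(x)=g_v(y)$. If $v$ is a leaf, these nodes inherit its solution.

Otherwise, attach below $(v,\lambda)$ the tree for the at most $2s$ comparisons of its children, intersecting all sets with that of $(v,\lambda)$. A leaf of this tree determines a leaf $\lambda_u$ for each child $u$. Connect it to the nodes $(u,\lambda_u)$ that exist. These cover its set. If none exists, its set is empty and any solution may label it.

The new root is the root of the tree for the old root. The total size is at most $2k(2d+1)^{3s}+2(2d+1)^s$. □

**From refutations to protocols.** Divide the variables of a CNF between Alice and Bob. Given an $s$-refutation, label each line by the assignments that falsify it, and make its premises its children. All the disequations of a line fail exactly when a tuple computed by Alice equals a tuple computed by Bob. Each remaining disjunct is determined by one comparison. Thus an $s$-refutation with $k$ lines gives an $s$-comparison dag of size at most $k$ for finding a falsified clause.

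## 4 Lower Bounds

Throughout this section, $L$ is a sufficiently large integer. Put

$$k=2^L,\quad \Gamma=L^4,\quad r=L^5,\quad \ell=L^7,\quad D=L^8,\quad M=2^{3r},$$

$$\varepsilon=L^{-19},\quad \eta=L^{-38},\quad W=L^{75},\quad R=L^{100}.$$

Let $\mu$ and $\nu$ be $R$-spread distributions on $X$ and $Y$.

### 4.1 Staying in large blocks

We first bound the number of frequent candidates of a large set.

**Lemma 9.** *If $\mu(S)\ge2^{-L^{18}}$, then at most $W$ candidates are $\eta$-frequent in $S$.*

*Proof.* Let $F$ be the set of these candidates, and put $t=2L^{18}$. Suppose that $|F|>W\ge4t^2/\eta$. With probability at least $\eta/2$, an input $x\sim\mu_S$ has at least $\eta|F|/2$ candidates in $F$. Such an input contains at least

$$(\eta|F|/2-t^2)^t\ge(\eta|F|/4)^t$$

free sequences of length $t$ from $F$. Under $\mu$, the expected number of these sequences is at most $|F|^tR^{-t}$. Therefore $(\eta R/4)^t\le 2^{L^{18}+1}/\eta$. This is false, since $\eta R/4\ge2$. □

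Now fix partitions $\pi_1,\dots,\pi_k$ of $X$, each with at most $2^{2r}+1$ parts. We regard parts of different partitions as distinct. There are at most $M$ parts in total, and every point lies in exactly $k$ of them.

A *threshold function* $\gamma$ assigns a number in $[0,r]$ to every part. Its *potential* at $x$ is

$$\Psi_\gamma(x)=\sum_{\beta\ni x}2^{-\gamma(\beta)/\Gamma}.$$

The next lemma lowers the thresholds at little cost in potential. The lowered thresholds detect any fixed vector that comes close to many of the original ones.

**Lemma 10** (Random thresholds)**.** *Let $\gamma$ be a threshold function and $H\ge L^{11}$. There is a random threshold function $\xi\le\gamma$ such that every $x$ with $\Psi_\gamma(x)\le H$ satisfies the following.*

1. *$\Pr[\Psi_\xi(x)>(1+5/L)H]\le L^{-9}$.*
2. *If real numbers $z(\beta)\le\gamma(\beta)$, for $\beta\ni x$, satisfy $\sum_{\beta\ni x}2^{(z(\beta)-\gamma(\beta))/\Gamma}>H+L^2D$, then*
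$$\Pr[z(\beta)\le\xi(\beta)\text{ for all }\beta\ni x]\le \exp(-D).$$

*Proof.* Choose the values $\xi(\beta)$ independently, with

$$\Pr[\xi(\beta)<z]=L^{-2}\big(2^{(z-\gamma(\beta))/\Gamma}-2^{-\gamma(\beta)/\Gamma}\big)\qquad(0\le z\le\gamma(\beta)),\tag{1}$$

and put the remaining probability on $\gamma(\beta)$. Integrating gives

$$\mathbb E\,2^{-\xi(\beta)/\Gamma}\le2^{-\gamma(\beta)/\Gamma}\Big(1+\frac{\gamma(\beta)\ln2}{L^2\Gamma}\Big)\le\Big(1+\frac1L\Big)2^{-\gamma(\beta)/\Gamma}.$$

So $\Psi_\xi(x)$ is a sum of independent variables in $[0,1]$, with mean at most $(1+1/L)H$ and variance at most $2H$. Chebyshev's inequality bounds the probability in the first statement by $L^2/(8H)\le L^{-9}$.

For $z<0$, the right side of (1) is negative, so it is a lower bound on $\Pr[\xi(\beta)<z]$ for all $z\le\gamma(\beta)$. By independence, the probability in the second statement is at most

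$$\exp\Big(-L^{-2}\Big(\sum_{\beta\ni x}2^{(z(\beta)-\gamma(\beta))/\Gamma}-\Psi_\gamma(x)\Big)\Big)\le \exp(-D).\qquad\square$$

We can now state and prove the main lemma.

**Lemma 11** (Staying in large blocks)**.** *For every $y\in Y$ and integer $\tau\ge1$, let $\mathcal U_\tau(y)$ be a collection of at most $k$ parts, with $X\in\mathcal U_1(y)$. Suppose that every $T\in\mathcal U_\tau(y)$ satisfies one of the following:*

1. *$T$ is covered by at most two members of $\mathcal U_{\tau+1}(y)$;*
2. *some $e\in y$ is a candidate of every $x\in T$.*

*Then, for some $y$, a member of $\mathcal U_{k+1}(y)$ has measure at least $2^{1-2r}$.*

*Proof.* In this proof, closure and freeness refer to $\nu$. For $0\le j\le L$, put

$$c_j=1+4Lj,\qquad \varepsilon_j=(1-1/L)^j\varepsilon,\qquad H_j=(1+5/L)^{L-j}L^{11},\qquad\delta_j=(12M)^j2^{-\ell}.$$

Note that $c_j\le5L^2$, $\varepsilon/4\le\varepsilon_j\le\varepsilon$, and $H_j=O(L^{11})$.

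A *state of level $j$* is a triple $(S,\gamma,B)$ with these properties:

- $S\subseteq X$ has measure at least $2^{-(L-j)L^{17}}$.
- $\gamma$ is a threshold function with $\Psi_\gamma\le H_j$ on $S$.
- $B$ is a free sequence of length at most $(L-j)\ell$, and no point of $S$ has a candidate in $\mathrm{cl}(B)$.

An *advance from time $\tau$*, for this state and an input $y$, is a distribution $Q$ on $S$ that is supported in one member of $\mathcal U_{\tau+2^j}(y)$, is $2\varepsilon$-safe for $y$, and satisfies

$$Q(\beta)\le2^{\gamma(\beta)+c_j}\mu_S(\beta)\qquad\text{for every part }\beta.\tag{2}$$

Call $y$ *exceptional* for the state if all of the following hold: $B\subseteq y$; the set $S$ is $\varepsilon_j$-safe for $y$; and for some $\tau$, the set $S$ lies in a member of $\mathcal U_\tau(y)$ but there is no advance from time $\tau$.

We prove by induction on $j$ that every state of level $j$ satisfies

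$$\nu(\text{exceptional inputs})\le\delta_jR^{-|B|}.\tag{3}$$

This implies the lemma. Take $S=X$, $\gamma\equiv r$, and $B$ empty. The potential is $k2^{-L}=1$, so this is a state of level $L$. The set $X$ is $(1/R)$-safe for every $y$. Since $\delta_L\le2^{L(3r+4)-\ell}<1$, some $y$ has an advance from time $1$. By (2), the part supporting it has measure at least $2^{-r-c_L}\ge2^{1-2r}$.

**One step.** Let $j=0$, and suppose that $S\subseteq T\in\mathcal U_\tau(y)$ is $\varepsilon$-safe for $y$. Safety rules out the second alternative for $T$. Hence some $T'\in\mathcal U_{\tau+1}(y)$ has $\mu_S(T')\ge1/2$, and $\mu_{S\cap T'}$ is an advance. No input is exceptional.

For the induction step, fix a state $(S,\gamma,B)$ of level $j+1$, and put $c=c_j+2L+1$. We first construct several objects, none of which depends on $y$.

**The pruning forest.** For nonempty $Z\subseteq S$, define

$$b_Z(\beta)=\log\frac{\mu_Z(\beta)}{\mu_S(\beta)},$$

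with value $-\infty$ if $\beta$ misses $Z$. Let $Z^*$ be the set of $x\in Z$ such that

$$b_Z(\beta)-c\le\gamma(\beta)\ \text{ for all }\beta\ni x,\qquad\text{and}\qquad\sum_{\beta\ni x}2^{(b_Z(\beta)-c-\gamma(\beta))/\Gamma}\le H_{j+1}+L^2D.\tag{4}$$

Build a forest with one root $(S\cap T,B)$ for each part $T$. A vertex $(Z,B')$ is a *small leaf* if $\mu_S(Z)<2^{-D}$. Otherwise, it is a *long leaf* if $|B'|=|B|+\ell$. Every other vertex has the following children.

- For each $\eta$-frequent candidate $e$ of $Z$, it has an *$e$-child*. This is obtained by appending $e$ to $B'$ and deleting from $Z$ every point with a candidate in the new closure.
- If $\mu_Z(Z^*)<1/2$, it has the *halving child* $(Z^*,B')$. If not, we call the vertex *stable*.

At every vertex, no point of $Z$ has a candidate in $\mathrm{cl}(B')$. Each appended candidate therefore lies outside the current closure, and all the sequences are free.

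A path has at most $D+1$ halving edges. Split the forest into maximal chains of such edges. Each chain has at most $D+2$ vertices, of which at most one is stable. By Lemma 9, each chain gives rise to at most $N=(D+2)W\le R/2$ further chains. So at most $MN^i$ chains have $|B'|=|B|+i$.

Consequently, the forest has at most $M(\ell+1)N^\ell(D+2)\le2^{D/2}$ vertices, and

$$\sum_{\text{long leaves}}R^{-|B'|}\le M2^{-\ell}R^{-|B|},\qquad\sum_{\text{stable vertices}}R^{-|B'|}\le2MR^{-|B|}.\tag{5}$$

**The state for the first half.** Draw $\xi$ from Lemma 10 with $H=H_{j+1}$. Let $S'$ consist of the points $x\in S$ such that

- (a) $x$ lies in no small leaf;
- (b) $\Psi_\xi(x)\le H_j$;
- (c) at every vertex with $x\in Z$, if $b_Z(\beta)-c\le\xi(\beta)$ for all $\beta\ni x$, then $x\in Z^*$.

The forest does not depend on $\xi$. For fixed $x$ and a fixed vertex, (c) fails with probability at most $\exp(-D)$. Indeed, if the first condition in (4) fails, the hypothesis of (c) is impossible because $\xi\le\gamma$. If only the second fails, Lemma 10 applies. Thus

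$$\mathbb E\,\mu_S(S\setminus S')\le2^{-D/2}+L^{-9}+2^{D/2}\exp(-D)\le1/L.$$

Fix $\xi$ with $\mu_S(S')\ge1-1/L$. Then $(S',\xi,B)$ is a state of level $j$. Moreover, $S'$ is $\varepsilon_j$-safe whenever $S$ is $\varepsilon_{j+1}$-safe.

**The states for the second half.** Consider a stable vertex $(Z,B')$, and put $P=Z^*$. Since $b_P\le b_Z+1$, condition (4) gives

$$b_P(\beta)\le\gamma(\beta)+c+1\qquad\text{for every part }\beta,\tag{6}$$

and, for every $x\in P$,

$$\sum_{\beta\ni x}2^{(b_P(\beta)-\gamma(\beta))/\Gamma}\le2^{(c+1)/\Gamma}(H_{j+1}+L^2D)\le(1+1/L)^2H_{j+1}\le H_j-1.\tag{7}$$

Call a part *tight* if $b_P(\beta)>\gamma(\beta)$. Divide $P$ into *cells*, placing two points together when they lie in the same tight parts. By (7), each point lies in at most $H_j$ tight parts. There are therefore at most $K=(M+1)^{H_j}=2^{O(L^{16})}$ cells.

Call a cell $C$ *large* if $\mu_P(C)\ge1/(4K)$. The other cells have total $\mu_P$-measure at most $1/4$. A large cell has $\mu_S(C)\ge2^{-D-1}/(4K)\ge2^{-L^{17}}$.

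Define the remaining thresholds by

$$\gamma'(\beta)=\min\{r,\ \max\{0,\ \gamma(\beta)-b_P(\beta)\}\}.$$

By (7), $\Psi_{\gamma'}\le H_j-1+k2^{-r/\Gamma}=H_j$ on $P$. Hence $(C,\gamma',B')$ is a state of level $j$ for every large cell $C$.

**Discarding inputs of Bob.** Discard $y$ if any of the following occurs.

- (E1) It is exceptional for $(S',\xi,B)$.
- (E2) It contains the sequence of a long leaf.
- (E3) At some stable vertex, the large cells for which $y$ is exceptional have $\mu_P$-measure greater than $1/4$.
- (E4) At some stable vertex, $B'\subseteq y$ and $P$ is $2\eta$-safe for $y$, but the large cells that are not $(\varepsilon/4)$-safe for $y$ have $\mu_P$-measure greater than $1/4$.

The induction hypothesis bounds (E1). Spreadness and (5) bound (E2). At a fixed stable vertex, induction and Markov's inequality bound (E3) by $4\delta_jR^{-|B'|}$.

For (E4), fix a stable vertex. Let $a_e$ be the total $\mu_P$-measure of the large cells in which $e$ is $(\varepsilon/4)$-frequent. Lemma 9 gives $\sum_ea_e\le W$. If (E4) occurs at this vertex, then

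$$\sum_{e\in y}a_e>\frac14,\qquad\text{and}\qquad a_e\le\frac{8\eta}{\varepsilon}=8L^{-19}\quad\text{for every }e\in y.$$

A sequence of length at most $|B'|+\ell\le L^9$ has a closure of size at most $L^{18}$. So the candidates of $y$ outside such a closure have total weight at least $1/4-8/L\ge1/8$. It follows that

$$\sum a_{e_1}\cdots a_{e_\ell}\,\mathbf 1\big[B'\cup\{e_1,\dots,e_\ell\}\subseteq y\big]\ge8^{-\ell},$$

where the sum is over all free extensions of $B'$ by $\ell$ candidates. The expectation of the left side is at most $W^\ell R^{-|B'|-\ell}$. Thus (E4) occurs at this vertex with probability at most $(8W/R)^\ell R^{-|B'|}\le2^{-\ell}R^{-|B'|}$.

Summing with (5), the discarded inputs have measure at most

$$\big(\delta_j+M2^{-\ell}+8M\delta_j+2M2^{-\ell}\big)R^{-|B|}\le\delta_{j+1}R^{-|B|}.$$

It remains to show that no other input is exceptional. Fix an undiscarded $y\supseteq B$ for which $S$ is $\varepsilon_{j+1}$-safe and lies in a member of $\mathcal U_\tau(y)$.

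**Running the first half.** Since (E1) fails, the state $(S',\xi,B)$ has an advance $Q_1$, supported in some $T\in\mathcal U_{\tau+2^j}(y)$.

Walk down the forest from $(S\cap T,B)$, stopping at any small or long leaf. At any other vertex, if an $\eta$-frequent candidate $e$ belongs to $y$, move to the $e$-child. Otherwise, stop if the vertex is stable, and move to the halving child if it is not. The path has at most $D+\ell+2$ vertices, and its final sequence $B'$ is contained in $y$.

We find a point that survives along the whole path. Since $\mathrm{cl}(B')\subseteq y$ and $Q_1$ is $2\varepsilon$-safe, a point $x\sim Q_1$ has a candidate in $\mathrm{cl}(B')$ with probability at most $2\varepsilon L^{18}\le1/4$.

For each nonempty $Z$ on the path and each partition, the parts with $\mu_Z(\beta)>2^{2L}Q_1(\beta)$ have total $Q_1$-measure at most $2^{-2L}$. Over all such $Z$ and all $k$ partitions, these measures sum to at most $1/4$.

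So some $x\in S'\cap T$ has no candidate in $\mathrm{cl}(B')$ and satisfies

$$\mu_Z(\beta)\le2^{2L}Q_1(\beta)\le2^{2L+\xi(\beta)+c_j}\mu_{S'}(\beta)\le2^{\xi(\beta)+c}\mu_S(\beta)$$

for every nonempty $Z$ on the path and every $\beta\ni x$. This point survives each move to an $e$-child. By (c), it also survives each halving move.

By (a), the path does not end in a small leaf. Since (E2) fails, it does not end in a long leaf. It therefore ends in a stable vertex $(Z,B')$ at which $Z$ is $\eta$-safe for $y$. The set $P=Z^*$ is contained in $T$ and is $2\eta$-safe for $y$.

**Running the second half.** Consider the cells of $P$ that are large, are $(\varepsilon/4)$-safe for $y$, and do not have $y$ as an exceptional input. Since (E3) and (E4) fail, they have total $\mu_P$-measure at least $1/4$. Each such cell $C$ has an advance $Q_C$ from time $\tau+2^j$.

The collection $\mathcal U_{\tau+2^{j+1}}(y)$ has at most $k$ members. So one member supports the advances of a family of cells of total measure at least $1/(4k)$. Let $Q$ be the mixture of these advances, with weights proportional to $\mu_P(C)$. It is supported in that member and is $2\varepsilon$-safe for $y$.

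We verify (2). Parts that miss $P$ have $Q$-measure zero. If $\beta$ is tight, every cell is either inside $\beta$ or disjoint from it, so $Q_C(\beta)=\mu_C(\beta)$. By (6),

$$Q(\beta)\le4k\,\mu_P(\beta)\le4k\,2^{\gamma(\beta)+c+1}\mu_S(\beta).$$

If $\beta$ meets $P$ and is not tight, then $\gamma'(\beta)\le\gamma(\beta)-b_P(\beta)$, and

$$Q(\beta)\le4k\,2^{\gamma'(\beta)+c_j}\mu_P(\beta)\le4k\,2^{\gamma(\beta)+c_j}\mu_S(\beta).$$

Finally, $\log(4k)+c+1=c_j+3L+4\le c_{j+1}$. Thus $Q$ is an advance from time $\tau$, which proves (3). □

### 4.2 Applications

#### Equality dags

**Theorem 1.** *Let $R$ be sufficiently large. If each player's inputs support an $R$-spread distribution, then every Equality dag for the problem has size greater than $2^{\lfloor R^{1/100}\rfloor}$.*

*Proof.* Put $L=\lfloor R^{1/100}\rfloor$ and decrease $R$ to $L^{100}$. Suppose that there is a dag with at most $k=2^L$ nodes. Number the nodes reachable from the root so that the root is $1$ and every edge increases the number.

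For each node $v$, start with the partition of $X$ into the fibers of $f_v$. Keep the fibers of measure at least $2^{-2r}$. Pack the others greedily into *merged parts*, closing a part once its measure reaches $2^{-2r}$. Every merged part has measure less than $2^{1-2r}$, and the resulting partition $\pi_v$ has at most $2^{2r}+1$ parts. Add trivial partitions if there are fewer than $k$.

Whenever the fiber $\{x:f_v(x)=g_v(y)\}$ is nonempty, let $T_v(y)$ be the part of $\pi_v$ containing it. Define

$$\mathcal U_\tau(y)=\{T_v(y):\ v\ge\tau\ \text{ or }\ T_v(y)\text{ is a merged part}\}.$$

Then $X\in\mathcal U_1(y)$. A member of $\mathcal U_\tau(y)$ either belongs to $\mathcal U_{\tau+1}(y)$ or is the actual fiber of node $\tau$. In the latter case, it is covered by the parts of the children of $\tau$, or $\tau$ is a leaf and supplies a common solution. So Lemma 11 applies.

However, $\mathcal U_{k+1}(y)$ contains only merged parts, all of measure less than $2^{1-2r}$. This contradicts the lemma. □

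With Lemma 8, we obtain that every $s$-comparison dag for such a problem has size at least

$$\tfrac14\,2^{\lfloor R^{1/100}\rfloor}\,(2d+1)^{-3s},\qquad d=\lceil\log(|X|+|Y|)\rceil.\tag{8}$$

#### Clique versus coloring

**Corollary 4.** *For $0\le s\le n^{1/201}$, every $s$-comparison dag for the clique–coloring game has size $2^{\Omega(n^{1/200})}$.*

*Proof.* By Section 2, uniform colorings and uniform cliques are $q$-spread, where $q=\Theta(\sqrt n)$. Here $d=O(n\log n)$, so $(2d+1)^{3s}=2^{O(s\log n)}$. Apply (8). □

#### The bit pigeonhole principle

**Corollary 5.** *Let $h$ be a power of four, $h<m\le h^{O(1)}$, and $s\le h^{1/201}$. Every $s$-refutation of $\mathrm{BPHP}^m_h$ has $2^{\Omega(h^{1/200})}$ lines. For $s=0$, this holds for every $m>h$.*

*Proof.* Give Alice the first half of every string and Bob the second half. Each player then holds a $\sqrt h$-coloring of $[m]$. A falsified clause identifies a pair that is monochromatic for both players. Uniform colorings are $\sqrt h$-spread, so Section 3 and (8) give the result with $d=O(m\log h)$. For $s=0$, the bound (8) does not depend on $d$. □

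#### Random formulas

**Corollary 6.** *Fix $C\ge10$, and let $w=\lceil C\log n\rceil$ and $n2^w\le m\le n^22^w$. With probability $1-o(1)$, a random $w$-CNF with $n$ variables and $m$ clauses is unsatisfiable, and each of its $s$-refutations with $s\le n^{1/401}$ has $2^{\Omega(n^{1/400})}$ lines.*

*Proof.* The clauses are independent, each with $w$ distinct uniform variables and uniform signs. The expected number of satisfying assignments is $2^n(1-2^{-w})^m=o(1)$.

Split the variables evenly between the players. Call a clause *heavy* for a player who holds more than $9w/10$ of its variables, and *balanced* if it is heavy for neither. As in [HP17, FPPR22], we first remove the heavy clauses.

The hypergeometric tail bound shows that a clause is heavy for Alice with probability at most $2^{-w/2}$. For a fixed assignment of Alice, the expected number of her heavy clauses in which all her literals are false is at most

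$$m\,2^{-w/2}\,2^{-9w/10}\le n^{-2}.$$

By Markov's inequality, with probability $1-o(1)$ at least half of her assignments satisfy all her heavy clauses. Let $X$ be the set of these assignments, and define $Y$ in the same way. On $X\times Y$, only balanced clauses can be falsified. The candidates of an input are the balanced clauses in which it falsifies all of that player's literals.

Next, expose the variables of $t\le n^{1/4}$ fixed clauses one at a time. Each repeats an earlier variable with conditional probability at most $tw/(n-w)\le n^{-1/2}$. Hence the probability that some $t\le n^{1/4}$ clauses have more than $tw/20$ repetitions is at most

$$\sum_{t\ge1}\big(m\,2^w\,n^{-w/40}\big)^t=o(1).$$

Outside this event, any $t\le n^{1/4}$ balanced clauses contain at least $tw/20\ge(t/2)\log n$ variables of each player. They are all candidates of a uniform input in $X$, or in $Y$, with probability at most $2n^{-t/2}\le n^{-t/4}$.

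Both distributions are therefore $n^{1/4}$-spread, with the identity closure. Apply Section 3 and (8), with $d\le n$. □

**AI use statement.** The results and the text of this paper were produced by an AI system.
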